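\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Regression as Classification on Curved Level Sets:\\ Dimension Two Is Critical}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression network can be turned into a classifier for the binned problem by changing only its output layer. We ask when this classifier already has maximum margin among two-layer ReLU networks, so that binning creates no new features. For targets with curved level sets, the answer changes between dimensions two and three.

In every dimension $d\ge3$, we exhibit targets for which regression and classification select exactly the same features, whatever the number of bins $k$. For any smooth target with a doubly curved level set, reusing the regression features is optimal up to a factor independent of $k$. In the plane, it loses a factor $\sqrt{\log k}$. There we determine, for every smooth target, the limiting distribution of the classifier's critical lines. It is given by an explicit formula in the gradient of the target and the curvature of its level curves.
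\end{abstract}

\section{INTRODUCTION}

Real-valued labels are often cut into bins and fitted with the cross-entropy loss. \citet{stewart} proposed that this helps because it changes the features which a network learns. For one-dimensional data, they located optimal supports for the minimum-norm problems associated with the two losses, and noted that the support for classification can be much richer. They saw the same contrast in a two-dimensional experiment, and suggested that it persists in higher dimensions.

A classifier is, however, never forced to learn new features. It can compute the regression function and compare it with the edges of the bins. We call this classifier the \emph{lift} of the regression network, and ask: \emph{can the lift be the maximum-margin classifier, even when there are many bins?}

The most precise descriptions of minimum-norm ReLU networks are univariate \citep{savarese,boursier}, including a recent complete solution for two classes \citep{drabik}. With several outputs, norm minimization promotes shared neurons \citep{shenouda}, and multi-task interpolants can differ sharply from single-task ones \citep{nakhleh}. With several inputs, the norm is described by the Radon transform \citep{ongie,parhi}. \citet{wojtowytsch} solved a scalar radial problem exactly by spherical averaging, and \citet{morwani} used duality to identify multi-class features on algebraic tasks. We use all three of these techniques. We know of no published result that identifies the features of a binned multivariate target as the number of bins grows.

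\subsection{Contributions}
\begin{itemize}
\item For $d\ge3$ and a family of norms restricted to shells, the optimal classifiers are exactly the lifts, for every $k$. There are also examples with finite data and a finite teacher (Theorem~\ref{thm:exact}). A rank-one structure survives when biases are penalized (Theorem~\ref{thm:bias}).
\item For $d\ge3$ and any smooth target with a doubly curved level set, the lift is optimal up to a constant factor (Theorem~\ref{thm:rate}).
\item For $d=2$ and any smooth target, we find the optimal norm with its sharp constant, and the limit law of the features (Theorem~\ref{thm:plane}).
\end{itemize}
The contrast proposed by \citet{stewart} therefore holds asymptotically in the plane, and can vanish entirely one dimension higher.

\subsection{Limitations}
We study the convex problems that describe the implicit bias, and not the training dynamics. The data are kept away from the edges of the bins by a gap, which may be arbitrarily small. Exact coincidence is proved for particular targets, and in the finite examples the teacher depends on $k$. We make no claim about a fixed piecewise-linear teacher as $k\to\infty$. Finally, the planar theorem concerns a logarithmic effect, and is not a numerical prediction for a few dozen bins.

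\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $|\mu|$ for the variation of a vector measure and $\|\mu\|$ for its total mass. The uniform probability on $S^{d-1}$ is $\sigma$, and $m_d=\int(z_1)_+\,d\sigma(z)$. Products and quotients of vectors are entrywise. Constants $C$ never depend on the number of bins or on the gap.

Define $D:\R^{k-1}\to\R^k$ by $Dy=\sum_jy_j(e_{j+1}-e_j)$, so that $(D^Tf)_j=f_{j+1}-f_j$. Define $p\in\R^{k-1}$ and $v\in\R^k$ by $p_j=j(k-j)/2$ and $v_j=j-(k+1)/2$. Then
\[
Dp=v,\qquad D^Tv=\one,\qquad \|v\|^2=\sum_jp_j=\frac{k(k^2-1)}{12}.
\]

\section{BINNING A TARGET FUNCTION}

Let $X\subset\R^d$ be compact and let $g:X\to[0,1]$ be the target. We use $k\ge2$ equal bins, with edges $t_j=j/k$ and midpoints $\lambda_j=(j-\frac12)/k$. Given a gap $0<\eps\le1/(2k)$, the inputs of class $j$ are
\[
X_j=\Big\{x\in X:\ |g(x)-\lambda_j|\le\frac1{2k}-\eps\Big\}.
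\]
Without a gap, adjacent classes could touch and no margin would be possible. When $\eps=1/(2k)$, every label is a midpoint and binning loses no information.

\section{NEURAL NETWORKS AND IMPLICIT BIAS}

For $u=(\theta,c)\in S^{d-1}\times\R$, the feature $\phi_u(x)=(\theta^Tx-c)_+$ has critical hyperplane $H_u=\{\theta^Tx=c\}$. A network is a function
\[
f=\beta+f_\mu,\qquad f_\mu(x)=\int\phi_u(x)\,d\mu(u),
\]
where $\int(1+|c|)\,d|\mu|<\infty$. For a fixed $\gamma\ge0$, its cost is
\[
\mathrm{cost}(\mu,\beta)=\int\omega(c)\,d|\mu|+\gamma\|\beta\|,\qquad\omega(c)=\sqrt{1+\gamma^2c^2}.
\]
The choice $\gamma=1$ gives the total variation in \citet[Section 4]{stewart}. Any $\gamma>0$ gives the same problem for inputs multiplied by $\gamma$. The choice $\gamma=0$ leaves biases unpenalized, and is the multivariate form of their simplified cost with a free constant.

\medskip\noindent\textbf{Regression} (scalar output):
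\begin{equation}\label{eq:R}
\inf\ \mathrm{cost}(\mu,\beta)\quad\text{subject to}\quad f=g\ \text{ on }X_1\cup\dots\cup X_k.
\end{equation}
\textbf{Classification} (output in $\R^k$):
\begin{equation}\label{eq:C}
\inf\ \mathrm{cost}(\mu,\beta)\quad\text{subject to}\quad f_j-f_l\ge1\ \text{ on }X_j,\quad\forall j\ne l.
\end{equation}
We denote the value of \eqref{eq:C} by $\mathcal C_k$.

Given a network $f$ feasible for \eqref{eq:R}, with measure $\mu'$, its \emph{lift} has logits
\[
\frac1\eps\Big(v_j\big(f(x)-\tfrac12\big)-\frac{v_j^2}{2k}\Big),\qquad j=1,\dots,k.
\]
Consecutive logits differ by $(f(x)-t_j)/\eps$, so the lift is feasible for \eqref{eq:C}. Its measure is $\eps^{-1}v\mu'$, and for fixed non-constant $f$ its cost is of order $k^{3/2}/\eps$. Logits of this form are known in statistics as the adjacent-categories model \citep{agresti}. Problem \eqref{eq:C} itself is given no information on the order of the classes.

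\section{OPTIMAL SUPPORTS IN DIMENSION THREE AND ABOVE}\label{sec:exact}

Consider a teacher without biases,
\begin{equation}\label{eq:N}
N(x)=\int_{S^{d-1}}(\theta^Tx)_+\,d\mu_T(\theta),\qquad\mu_T\text{ even and nonnegative}.
\end{equation}
We call $N$ a \emph{round norm} if it is a norm and every cap of depth $\delta$ of its unit ball has diameter at most $C\sqrt\delta$. Ellipsoidal norms are examples. So are the $\ell_q$ norms for $1<q\le2$, which take the form \eqref{eq:N} through $q$-stable laws and have a quadratic modulus of convexity.

\begin{theorem}\label{thm:exact}
Let $d\ge3$ and $\gamma=0$. In each case below, $\mu_T$ is optimal for \eqref{eq:R}, and the optimal measures of \eqref{eq:C} are exactly the measures $\eps^{-1}v\mu'$ with $\mu'$ optimal for \eqref{eq:R}.
\begin{enumerate}
\item $N=\|\cdot\|$, $g=N-1$ and $X=\{1\le\|x\|\le2\}$, for all $k$ and $\eps$.
\item $N$ is a round norm, $g=N-a$ and $X=\{a\le N\le a+1\}$, for all $k$ and $\eps$, provided $a$ exceeds a constant depending only on $N$.
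\item Given any $k$ and $\eps=1/(2k)$: a suitable finitely supported $\mu_T$, with $g=N-1$ and a suitable finite set $X$ having equally many points in each bin.
\end{enumerate}
In the first two cases, all optimal measures are supported on $\{c=0\}$.
\end{theorem}

\begin{theorem}\label{thm:bias}
For each $d\ge3$ there is $\gamma_0>0$ with the following property. In case 1 above, for all $0<\gamma\le\gamma_0$, $k$ and $\eps$, there are $\alpha\in\R^k$ and $b\in\R$ with $b^2\le8\gamma$ such that \eqref{eq:C} has a solution, and every optimal measure is $\alpha$ times a nonnegative measure on $\{c=b\}$.
\end{theorem}

\textbf{Remark:} In these radial examples, no critical hyperplane is tangent to a class boundary, however many boundaries there are. The output layer has rank one, apart from the constant term.

\subsection{An Outline for the Proof of Theorem \ref{thm:exact}}
\begin{enumerate}
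\item We average the constraints between bins $j$ and $j+1$ over their level sets, with weight $p_j$. This reduces the theorem to an inequality for a single neuron (Lemma~\ref{lem:cert}).
\item We derive that inequality from a regularity property of the averaged neuron (Lemma~\ref{lem:hardy}).
\item We verify this property when $d\ge3$, and obtain the finite examples by perturbation.
\end{enumerate}

\subsection{A Dual Certificate}
Let $g=N-a$ with $a>0$, and set $m=1/\|\mu_T\|$ and $r_j=a+t_j$. Suppose that $z$ is a symmetric random vector satisfying
\begin{equation}\label{eq:z}
N(z)=1,\qquad(r_j\pm\eps)z\in X\quad(1\le j<k),\qquad\E(\theta^Tz)_+\le m\quad\forall\theta\in S^{d-1}.
\end{equation}
For $s\ge0$, let $W_\theta(s)=\E[\theta^Tz\,;\,\theta^Tz>s]/m\in[0,1]$. Define $w(u)\in[0,1]^{k-1}$ by
\[
w_j(u)=\frac{\E\big[\phi_u((r_j+\eps)z)-\phi_u((r_j-\eps)z)\big]}{2\eps m}
=\frac1{2\eps}\int_{r_j-\eps}^{r_j+\eps}W_\theta(|c|/r)\,dr.
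\]
The second equality follows by differentiating in $r$, using the symmetry of $z$ when $c<0$. Expanding squares and using $2p_j-p_{j-1}-p_{j+1}=1$ gives
\begin{equation}\label{eq:Delta}
\Delta(w):=\|v\|^2-\|D(pw)\|^2=\sum_{j=1}^{k-1}p_j(1-w_j^2)-\sum_{j=1}^{k-2}p_jp_{j+1}(w_{j+1}-w_j)^2.
\end{equation}
This is the ground state identity familiar from Hardy inequalities \citep[see][]{frank}.

\begin{lemma}\label{lem:cert}
Let $\gamma=0$. Under \eqref{eq:z}, $\mu_T$ is optimal for \eqref{eq:R}. Suppose further that $\Delta(w(u))>0$ whenever $w(u)\ne\one$. Then the lift of any solution of \eqref{eq:R} solves \eqref{eq:C}. Every optimal measure of \eqref{eq:C} is $\eps^{-1}v\mu'$, where $\mu'\ge0$ has mass $1/m$, is carried by $\{w=\one\}$, and satisfies, for some constants $b_j$,
\begin{equation}\label{eq:active}
f_{\mu'}((r_j\pm\eps)z)=b_j\pm\eps\quad\text{almost surely.}
\end{equation}
\end{lemma}
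\begin{proof}
If $\mu'$ is feasible for \eqref{eq:R}, subtracting the constraints at $(r_1\pm\eps)z$ and averaging gives
\begin{equation}\label{eq:reglower}
1=m\int w_1\,d\mu'\le m\|\mu'\|.
\end{equation}
Hence $\mu_T$ is optimal. If $f$ is feasible for \eqref{eq:C}, then $\pm(D^Tf)_j((r_j\pm\eps)z)\ge1$. Summing these with weights $p_j/2$ and averaging gives
\[
\|v\|^2\le\eps m\int D(pw(u))^Td\mu(u)\le\eps m\|v\|\,\|\mu\|.
\]
Lifts of solutions attain equality. Equality on the right forces $w=\one$ and $d\mu/d|\mu|=v/\|v\|$, $|\mu|$-almost everywhere. Equality on the left makes the constraints we used active, which is \eqref{eq:active}.
\end{proof}

\begin{lemma}\label{lem:hardy}
Suppose that each $W_\theta$ is Lipschitz and, almost everywhere,
\begin{equation}\label{eq:W}
s^2W_\theta'(s)^2\le4a^2\big(1-W_\theta(s)^2\big).
\end{equation}
Then $\Delta(w(u))\ge\frac12\sum_jp_j(1-w_j(u)^2)$ for all $u$.
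\end{lemma}
\begin{proof}
For $r\ge a$, the function $y(r)=W_\theta(|c|/r)$ satisfies $0\le y'\le2\sqrt{1-y^2}$. By Jensen's inequality, so does its moving average over $[r-\eps,r+\eps]$, for $r\ge r_1$. That average is nonnegative and nondecreasing, so
\[
0\le w_{j+1}-w_j\le\frac2k\sqrt{1-w_j^2}.
\]
Insert this bound and $p_{j+1}\le k^2/8$ into \eqref{eq:Delta}.
\end{proof}

\textbf{Proof of Theorem \ref{thm:exact}:} In case 1, take $\mu_T=\sigma/m_d$ and $z\sim\sigma$. The density of $\theta^Tz$ is proportional to $(1-s^2)^{(d-3)/2}$, so $W_\theta(s)=(1-s^2)_+^{n/2}$ with $n=d-1$. For $t=s^2<1$,
\[
s^2W_\theta'(s)^2=n^2t^2(1-t)^{n-2}\le4\binom n2t^2(1-t)^{n-2}\le4\big(1-(1-t)^n\big).
\]
The first inequality requires $n\ge2$, that is, $d\ge3$. The second is the binomial theorem. Thus \eqref{eq:W} holds and Lemma~\ref{lem:cert} applies.

Since $W_\theta(s)<1$ for $s>0$, the measure $\mu'$ in that lemma is carried by $\{c=0\}$, and $f_{\mu'}$ is positively homogeneous. By \eqref{eq:active} and continuity, $f_{\mu'}=1$ on $\{N=1\}$. Hence $f_{\mu'}=N$, and $\mu'$ is optimal for \eqref{eq:R}. Cases 2 and 3 are treated in Appendix~\ref{app:cases}. \qed

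\medskip
\textbf{Proof of Theorem \ref{thm:bias}:} We perturb the certificate, uniformly in $k$. The full proof is in Appendix~\ref{app:bias}.

\section{OPTIMAL SUPPORTS FOR SMOOTH TARGETS}

We now let $g\in C^\infty(\R^d)$ be any function with $g(X)\subseteq[0,1]$, and fix any $\gamma\ge0$. The gap $\eps$ may depend on $k$ arbitrarily.

\begin{theorem}\label{thm:rate}
Let $d\ge3$. Suppose that at some interior point of $X$, the gradient of $g$ is nonzero and the level set has at least two nonzero principal curvatures. Then for all large $k$,
\[
C^{-1}k^{3/2}/\eps\le\mathcal C_k\le Ck^{3/2}/\eps.
\]
In particular, the lift of any fixed network equal to $g$ on $X$ is optimal up to a constant factor.
\end{theorem}

In the plane, write lines as $\ell=\{\theta^Tx=c\}$ with $\theta=(\cos\vartheta,\sin\vartheta)$ and $0\le\vartheta<\pi$, and let $d\ell=d\vartheta\,dc$. Where $\nabla g(x)\ne0$, let $T(x)$ be the tangent line and $\kappa(x)\ge0$ the curvature of the level curve through $x$. Define
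\[
\rho(\ell)=\Bigg(\sum_{x\in X:\ T(x)=\ell}\frac{\|\nabla g(x)\|^5}{\kappa(x)}\Bigg)^{1/2},\qquad M_k=\frac{k^{3/2}}{\eps\sqrt{2\log k}}.
\]
The function $\rho$ is defined almost everywhere and is integrable (Appendix~\ref{app:lines}). It is nonzero on a set of positive measure as soon as some level curve is curved at an interior point of $X$.

\begin{theorem}\label{thm:plane}
Let $d=2$, and let the boundary of $X$ have measure zero. Then
\[
\lim_{k\to\infty}\frac{\mathcal C_k}{M_k}=\int\omega\rho\,d\ell.
\]
Moreover, let $(\mu_k,\beta_k)$ be feasible for \eqref{eq:C} with cost $\mathcal C_k+o(M_k)$. Then the image of $|\mu_k|/M_k$ under $u\mapsto H_u$ converges weakly to $\rho\,d\ell$.
\end{theorem}

\textbf{Remark:} The limit law does not depend on $\gamma$. To compare with Theorem~\ref{thm:exact}, take $g=\|x\|-1$ on the annulus $1\le\|x\|\le2$, with $\gamma=0$. By \eqref{eq:reglower}, regression uses only lines through the origin. The classifier's lines instead have limiting density $\sqrt{|c|}$ on $1\le|c|\le2$. The two feature distributions are thus asymptotically singular for $d=2$, and identical for $d\ge3$. The separation is slow: the ratio of $\mathcal C_k$ to the cost of the lift is asymptotically about $5.97/\sqrt{\log k}$.

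\medskip
\textbf{Remark:} Both theorems hold for finite data, with each $X_j$ replaced by a $\delta$-net of it and $\delta=o(\eps k^{-3/2})$. Indeed, a network of cost $O(k^{3/2}/\eps)$ has Lipschitz constant of that order. Margin $1$ on the net therefore gives margin $1-o(1)$ on $X_j$.

\subsection{An Outline for the Proofs of Theorems \ref{thm:rate} and \ref{thm:plane}}
\begin{enumerate}
\item We bound the contribution of a neuron to the margins by the $L^2$ norm of the histogram of $g$ along its critical hyperplane (Appendix~\ref{app:dual}).
\item On a hyperplane tangent to a positively curved level set $\{g=t_*\}$, the values of $g$ have a density behaving like $|t-t_*|^{(d-3)/2}$. Its square is integrable for $d\ge3$, and diverges logarithmically for $d=2$. Appendices~\ref{app:rate} and~\ref{app:lower} turn this into lower bounds.
\item In the plane, we match the lower bound with logits proportional to $\int_1^k\cos(\xi(g(x)-\lambda_j))\,\xi^{-3}d\xi$ (Appendix~\ref{app:upper}).
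\end{enumerate}

\section{CONCLUSION}

For curved level sets, the benefit of learning new features after binning is unbounded in the plane, bounded in higher dimensions, and sometimes exactly zero.

\textbf{Practice:} Experiments with one or two inputs need not predict how binning acts with more. For the targets of Theorem~\ref{thm:exact}, any advantage of the cross-entropy loss must have a cause other than the optimal support.

\textbf{Theory:} It remains to characterize the targets for which the lift is exactly optimal, and to describe the limiting features for a general smooth target when $d\ge3$.

\appendix

\section{REMAINING CASES OF THEOREM \ref{thm:exact}}\label{app:cases}

\subsection{ROUND NORMS}
Let $\xi$ have law $N\,d\sigma/(m_d\|\mu_T\|)$, and set $z=\xi/N(\xi)$. Then $\E(\theta^Tz)_+=m$ for every $\theta$, so \eqref{eq:z} holds, and $z$ has full support in $\{N=1\}$. Let $N_0=\min_{S^{d-1}}N$. We have
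\begin{equation}\label{eq:Wupper}
W_\theta(s)=\frac1{m_d}\int_{\theta^T\xi>sN(\xi)}\theta^T\xi\,d\sigma(\xi)\le(1-N_0^2s^2)_+^{(d-1)/2}\le(1-N_0^2s^2)_+.
\end{equation}

We claim that $\theta^Tz$ has a density on $(0,\infty)$ which is bounded uniformly in $\theta$. Let $Y$ be uniform in $K=\{N\le1\}$. The direction of $Y$ has density proportional to $N^{-d}$, so it suffices to prove the claim for $Y/N(Y)$.

Let $h=\max_K\theta^Tx$, and let $S(s)$ be the area of $K\cap\{\theta^Tx=s\}$. For $0<s<h$, the event $\theta^TY>sN(Y)$ is the union of a cap and a cone, of total volume $\int_s^hS+sS(s)/d$. The density in question is therefore
\[
\frac{(d-1)S(s)-sS'(s)}{d\,\mathrm{vol}(K)}.
\]
Roundness and $d\ge3$ give $S(s)\le C(h-s)^{(d-1)/2}\le C'(h-s)$, which also excludes an atom at $h$. By the Brunn--Minkowski inequality, $S^{1/(d-1)}$ is concave on $[-h,h]$. Hence $-S'(s)\le(d-1)S(s)/(h-s)$, and the claim follows.

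Thus $W_\theta$ is Lipschitz, with $|W_\theta'(s)|\le Cs$. By \eqref{eq:Wupper}, $W_\theta$ vanishes beyond $1/N_0$, and $1-W_\theta^2\ge N_0^2s^2$ before that point. So \eqref{eq:W} holds for large $a$, and $W_\theta(s)<1$ for $s>0$. The proof ends as in case 1. \qed

\subsection{FINITE DATA AND FINITE TEACHERS}
Fix $k$, and take $a=1$ and $\eps=1/(2k)$. Let $\Sigma$ be a finite symmetric $\delta$-net of $S^{d-1}$. Choose a law for $z$ on $\Sigma$ which minimizes
\[
m=\max_\theta\tfrac12\E|\theta^Tz|.
\]
We may take this law to be symmetric. By the minimax theorem, there is a probability $\tau$ on $S^{d-1}$ such that $\frac12\int|\theta^Tx|\,d\tau(\theta)\ge m$ for $x\in\Sigma$, with equality on the support of $z$. By Carath\'eodory's theorem and symmetrization, we may take $\tau$ even and finitely supported. Set
\[
\mu_T=\tau/m,\qquad X=\{(1+\lambda_j)x:\ 1\le j\le k,\ x\in\operatorname{supp}z\}.
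\]
Then \eqref{eq:z} holds.

Averaging over $\theta$ shows $m\ge m_d$, and rounding $\sigma$ to the net shows $m\le m_d+\delta$. For any weak limit of the law of $z$ as $\delta\to0$, the function $\theta\mapsto\frac12\E|\theta^Tz|$ is at most $m_d$ and has mean $m_d$, so it is constant. An even measure on the sphere is determined by this function \citep[Section 3.5]{schneider}, so the limit is $\sigma$. It follows that $w(u)$ converges to its value $w^\sigma(u)$ in case 1. The convergence is uniform, since these functions are equi-Lipschitz in $u$ and vanish for $|c|\ge2$.

The set $\mathcal O=\{\Delta>0\}\cup\{\one\}$ is relatively open in $[0,1]^{k-1}$. Indeed, the first sum in \eqref{eq:Delta} is at least $\sum_jp_j(1-w_j)$, while the second is $O(\|\one-w\|^2)$ for fixed $k$. By case 1, $\mathcal O$ contains the compact range of $w^\sigma$. It therefore contains the range of $w$ for small $\delta$, and Lemma~\ref{lem:cert} applies.

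Finally, $r_j+\eps=r_{j+1}-\eps$, so \eqref{eq:active} gives $b_{j+1}=b_j+1/k$. Thus $f_{\mu'}-g$ is constant on $X$, and $\mu'$ is optimal for \eqref{eq:R}. \qed

\section{PROOF OF THEOREM \ref{thm:bias}}\label{app:bias}

Take $z\sim\sigma$ and $m=m_d$. All constants here depend only on $d$. Let $A_c(r)=\E(rz_1-c)_+/m$, and write
\[
A_c(r_j\pm\eps)=y_j(c)\pm\eps w_j(c).
\]
The vector $w$ is that of case 1. In particular, $w_j(c)\le1-c^2/4$ for $|c|\le2$. On $\{|c|\le\frac12,\ 1\le r\le2\}$, the function $A_c(r)$ is smooth, and both $A_c$ and $\partial_rA_c$ are bounded below by a positive constant.

The matrix $G=(D^TD)^{-1}$ has positive entries $\min(i,j)(k-\max(i,j))/k$. It satisfies $G\one=p$ and $\|DGh\|^2=h^TGh$. Hence $\|DGh\|\le\|h\|_\infty\|v\|$ for all $h$, and $\|DGh\|\ge(\min_jh_j)\|v\|$ for $h\ge0$.

\paragraph{Candidates.} For $|c|\le\frac12$, let $P_c=G(\one/w(c))$ and $Q_c=G(y(c)/w(c))$, and define
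\[
f^c(x)=\eps^{-1}\big(A_c(\|x\|)\,DP_c-DQ_c\big).
\]
The function $(D^Tf^c)_j=(A_c(\|x\|)-y_j(c))/(\eps w_j(c))$ increases with $\|x\|$ and equals $\pm1$ at $r_j\pm\eps$. So $f^c$ is feasible. Its cost is $\Lambda(c)/(\eps m)$, where
\[
\Lambda(c)=\omega(c)\|DP_c\|+\gamma m\|DQ_c\|.
\]
Let $b$ minimize $\Lambda$. Since $\Lambda(b)\ge(1+b^2/4)\|v\|$ and $\Lambda(0)\le(1+2\gamma)\|v\|$, we get $b^2\le8\gamma$. For small $\gamma$, the point $b$ is interior and $\Lambda'(b)=0$.

\paragraph{Certificate.} Define the positive vectors
\[
P=\frac{\omega(b)P_b}{\|DP_b\|},\qquad Q=\frac{\gamma mQ_b}{\|DQ_b\|},\qquad\pi^\pm=\frac{P+Q\,(y(b)\mp\eps w(b))}{2\eps m\,w(b)},
\]
and the linear functional
\[
\mathcal L(f)=\sum_j\E\big[\pi_j^+(D^Tf)_j((r_j+\eps)z)-\pi_j^-(D^Tf)_j((r_j-\eps)z)\big].
\]
For $f=\beta+f_\mu$, substitution gives
\[
\mathcal L(f)=\int q(c)^Td\mu-\frac{\beta^TDQ}m,\qquad q(c)=D\Big(\big(P+Qy(b)\big)\frac{w(c)}{w(b)}-Qy(c)\Big).
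\]
Note that $q(b)=DP$ has norm $\omega(b)$, and that $\|DQ\|=\gamma m$.

Every feasible $f$ has $\mathcal L(f)\ge\sum_j(\pi_j^++\pi_j^-)$, with equality for each $f^c$. Evaluating at $f^b$ shows that this sum is $\Lambda(b)/(\eps m)$. Consequently, every feasible network satisfies
\[
\frac{\Lambda(b)}{\eps m}\le\int q(c)^Td\mu+\gamma\|\beta\|.
\]
The theorem follows, with $\alpha=q(b)$, once we show that
\[
\Gamma(c):=\|q(c)\|^2-\omega(c)^2<0\qquad\text{for all }c\ne b.
\]

We have $\Gamma(b)=0$. Also, $\eps m\mathcal L(f^c)=q(c)^TDP_c+(DQ)^TDQ_c$ does not depend on $c$. Differentiating at $b$ and using $\Lambda'(b)=0$ gives $q'(b)^TDP_b=\omega'(b)\|DP_b\|$. Hence $\Gamma'(b)=0$.

\paragraph{Uniform estimates.} Let $|s|_*=\max_j|s_j|+k\max_j|s_{j+1}-s_j|$, a submultiplicative norm. The discrete product rule and the bound $\|Gh\|\le\|h\|_\infty\|p\|\le k\|h\|_\infty\|v\|$ give
\begin{equation}\label{eq:bilinear}
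\|D(s\cdot Gh)\|\le|s|_*\|h\|_\infty\|v\|.
\end{equation}
The vectors $w(c)$ and $y(c)$ are bounded in $|\cdot|_*$ for $|c|\le2$. So are their first three derivatives for $|c|\le\frac12$. As $w(0)=\one$, we have $|\one/w(b)-\one|_*=O(\sqrt\gamma)$. Thus $\|v\|P=Gh$ and $\|v\|Q=G\tilde h$, with $\|h-\one\|_\infty=O(\sqrt\gamma)$ and $\|\tilde h\|_\infty=O(\gamma)$.

Let $\Gamma_0(c)=\|D(pw(c))\|^2/\|v\|^2-1$. By \eqref{eq:bilinear}, $\Gamma-\Gamma_0=O(\sqrt\gamma)$ in $C^0[-2,2]$ and in $C^2[-\frac12,\frac12]$, and $\Gamma_0$ is bounded in $C^3[-\frac12,\frac12]$. Moreover $\Gamma_0(0)=0$, and Lemma~\ref{lem:hardy} gives $\Gamma_0(c)\le-c^2/8$ on $[-2,2]$. It follows that $\Gamma_0''\le-1/8$ on some interval $[-c_1,c_1]$ depending only on $d$.

For small $\gamma$, this interval contains $b$ and $\Gamma$ is strictly concave on it, while $\Gamma<0$ for $c_1\le|c|\le2$. For $|c|\ge2$, we have $q(c)=-(-c)_+DQ/m$, so $\|q(c)\|\le\gamma|c|<\omega(c)$. \qed

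\section{A LOWER BOUND FOR SMOOTH TARGETS}\label{app:dual}

Let $O$ be the open set of interior points of $X$ at which $\nabla g\ne0$ and the level set has a nonzero principal curvature. Note that $g(O)\subset(0,1)$. Let $\Phi_s$ be the flow of $V=\nabla g/\|\nabla g\|^2$, so that $g\circ\Phi_s=g+s$. Fix a nonnegative $\chi\in C_c^\infty(O)$. For small $s$, let $\chi_s$ be the density of the image of $\chi\,dx$ under $\Phi_s$. It is smooth in $(s,x)$.

Let $\nu_{u,s}$ be the image under $g$ of the area measure of $H_u$ weighted by $(\theta^TV)^2\chi_s$. For large $k$, define
\[
E_k(u)^2=\sup_{|s|\le1/k}\ k\sum_{j=1}^k\nu_{u,s}\big((t_{j-1}+s,\,t_j+s]\big)^2.
\]

\begin{lemma}\label{lem:dual}
Every network feasible for \eqref{eq:C} satisfies
\[
\int(E_k+C)\,d|\mu|\ge\frac{k^{3/2}}\eps\Big(\int\chi\,dx-o(1)\Big),
\]
where $C$ and the $o(1)$ term are independent of the network and of $\eps$.
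\end{lemma}
\begin{proof}
Write $[F](t)=\int_{g=t}F/\|\nabla g\|$. By the coarea formula, this is the density of the image of $F\,dx$ under $g$. If $x\in\operatorname{supp}\chi$ and $g(x)=t_j$, then $\Phi_\eps x\in X_{j+1}$ and $\Phi_{-\eps}x\in X_j$. Hence
\[
(D^Tf)_j(\Phi_\eps x)-(D^Tf)_j(\Phi_{-\eps}x)\ge2.
\]
Let $1_u$ be the indicator of $\{\theta^Tx>c\}$. The derivative of $\phi_u$ along the flow is $1_u\theta^TV$. Integrating the last inequality against $\chi/\|\nabla g\|$ and summing over $j$ gives
\begin{equation}\label{eq:sum}
2\sum_j[\chi](t_j)\le\int(Dy(u))^Td\mu(u),\qquad y_j(u)=\int_{-\eps}^\eps B_{u,s}(t_j+s)\,ds,
\end{equation}
where $B_{u,s}=[1_u\chi_s\theta^TV]$. The left side is $2k(\int\chi+o(1))$.

Inside $O$, level sets meet hyperplanes in sets of zero area, so $B_{u,s}$ is continuous. It vanishes near $0$ and $1$. For a test function $\varphi$, write $\varphi'(g)=V^T\nabla(\varphi\circ g)$ and apply the divergence theorem on $\{\theta^Tx>c\}$. This yields
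\[
B_{u,s}'=\nu_{u,s}+\big[1_u\operatorname{div}(\chi_s(\theta^TV)V)\big]
\]
in the sense of distributions. The last term is a uniformly bounded function. By Minkowski's inequality, $\|Dy(u)\|\le2\eps k^{-1/2}(E_k(u)+C)$. Substitute this into \eqref{eq:sum}.
\end{proof}

\section{PROOF OF THEOREM \ref{thm:rate}}\label{app:rate}

A smooth function agrees on any ball with a network of finite cost \citep[Theorem 1]{mao}. Its lift gives the upper bound.

For the lower bound, it suffices by Lemma~\ref{lem:dual} to find $\chi\ne0$ for which $E_k\le C$. By Cauchy--Schwarz, $E_k(u)\le\sup_s\|\nu_{u,s}\|_{L^2}$. By Plancherel's theorem, it is therefore enough to prove, uniformly in $u$ and small $s$, that
\begin{equation}\label{eq:decay}
\Big|\int_{H_u}e^{i\xi g}\psi\Big|\le\frac C{1+|\xi|},\qquad\psi=(\theta^TV)^2\chi_s.
\end{equation}

This is a standard oscillatory integral estimate. Let $n_0$ be the unit normal at the given point, and support $\chi$ in a small ball around that point. The Hessian of $g$ there is nondegenerate on some two-dimensional subspace of $n_0^\perp$. For $\theta$ in a small fixed neighbourhood of $\pm n_0$, choose a nearby two-dimensional subspace of $\theta^\perp$. If the ball is small, the restriction $h$ of $g$ to any plane parallel to this subspace satisfies $\|\nabla h(x+y)-\nabla h(x)\|\ge\|y\|/C$ in the ball. All $x$-derivatives of $h(x+y)-h(x)$ are $O(\|y\|)$. Three integrations by parts in $x$ then give
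\begin{align*}
\Big|\int_{\R^2}e^{i\xi h}\psi\Big|^2&=\iint e^{i\xi(h(x+y)-h(x))}\psi(x+y)\psi(x)\,dx\,dy\\
&\le C\int_{\R^2}(1+|\xi|\,\|y\|)^{-3}dy\le C'\xi^{-2}.
\end{align*}
Integrating over the parallel planes contained in $H_u$ proves \eqref{eq:decay}. For the remaining $\theta$, the gradient of $g$ along $H_u$ is bounded below on a sufficiently small ball, and one integration by parts suffices. \qed

\section{PROOF OF THEOREM \ref{thm:plane}}

\subsection{GENERIC LINES}\label{app:lines}
In the coordinates $(\vartheta,c)$ of $T(x)$, we have $c=\theta^Tx$, so $d\vartheta\wedge dc=d\vartheta\wedge\theta^Tdx$. The Jacobian of $T$ therefore has absolute value $\kappa$.

Call a line \emph{generic} if its preimages under $T$ have $\kappa>0$, avoid the boundary of $X$, and lie on distinct levels of $g$. Almost every line is generic. The first condition follows from Sard's theorem, and the second holds because $T$ maps null sets to null sets.

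For the third, let $x(\ell)=c\theta+s\theta^\perp$ be a local inverse of $T$, where $\theta^\perp=d\theta/d\vartheta$. The gradient of $g(x(\ell))$ in $(\vartheta,c)$ is $(\theta^T\nabla g)(-s,1)$. Two distinct tangency points have different $s$, so these gradients differ. The two levels thus agree only on a null set of lines. Countably many local inverses cover $\{\kappa>0\}$, which proves the claim.

The area formula now gives $\int\rho^2d\ell\le\int_X\|\nabla g\|^5dx$. As $\rho$ has bounded support, it is integrable.

\subsection{UPPER BOUND}\label{app:upper}
Let $L=\log k-\frac14$ and
\[
f_j(x)=\frac k{\eps L}\int_1^k\cos\big(\xi(g(x)-\lambda_j)\big)\frac{d\xi}{\xi^3}.
\]
This profile is modelled on the classical example showing that $H^{1/2}(\R)$ does not embed in $L^\infty$.

\paragraph{Feasibility.} Let $\Psi(t)=\int_1^k(1-\cos\xi t)\xi^{-3}d\xi$, an even function. For $0<t\le1$,
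\[
\Psi'(t)=t\int_t^{kt}\frac{\sin y}{y^2}\,dy\ge0.
\]
This is clear if $kt\le\pi$. Otherwise, $[1,2]$ contributes at least $\frac12\sin1$ to the integral, and $[\pi,kt]$ at least $-2/\pi^2$ by the second mean value theorem. Also, $\cos y\ge1-y^2/2$ gives $\Psi''\ge L$ on $[0,1/k]$. For $x\in X_j$ and $l\ne j$, it follows that
\[
f_j(x)-f_l(x)\ge\frac k{\eps L}\Big(\Psi\big(\tfrac1{2k}+\eps\big)-\Psi\big(\tfrac1{2k}-\eps\big)\Big)\ge1.
\]

\paragraph{Representation.} We use Radon inversion and an $L^2$ bound, as in \citet{ongie} and \citet{mao}. Take a smooth $0\le\chi\le1$, equal to $1$ on $X$ and supported in $\{\|x\|\le c_*-1\}$. Let
\[
F_\xi=\chi e^{i\xi g},\qquad R_\xi(\vartheta,c)=\frac1{4\pi^2}\int_\R|\tau|\,\widehat{F_\xi}(\tau\theta)\,e^{i\tau c}\,d\tau,
\]
where $\widehat F(y)=\int Fe^{-iy^Tx}dx$. Fourier inversion gives $F_\xi(x)=\int_0^\pi R_\xi(\vartheta,\theta^Tx)\,d\vartheta$. By Taylor's formula at $-c_*$, on $X$ we have
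\[
F_\xi=\int_0^\pi\Big(R_\xi(\vartheta,-c_*)+\partial_cR_\xi(\vartheta,-c_*)\,\phi_{(\theta,-c_*)}+\int_{-c_*}^{c_*}\partial_c^2R_\xi(\vartheta,c)\,\phi_{(\theta,c)}\,dc\Big)d\vartheta.
\]
Since $\cos(\xi(g-\lambda_j))=\operatorname{Re}(F_\xi e^{-i\xi\lambda_j})$ on $X$, this represents $f$ as a network.

Near $c=-c_*$, we have $R_\xi=-\frac1{2\pi^2}\int F_\xi(x)(c-\theta^Tx)^{-2}dx$. The first two coefficients above are therefore bounded uniformly in $\xi$. They contribute $O(k^{3/2}/(\eps L))=o(M_k)$ to the cost.

For a bounded even function $\eta$, define
\begin{align*}
I_\xi^\eta(\ell)&=\frac{\xi^{3/2}}{4\pi^2}\int_\R\eta(\tau)|\tau|^3\int_{\R^2}\chi(x)\,e^{i\xi(g(x)-\tau(\theta^Tx-c))}\,dx\,d\tau,\\
J_k^\eta(\ell)&=\Big(\frac{2\pi}{\log k}\int_1^k|I_\xi^\eta(\ell)|^2\frac{d\xi}\xi\Big)^{1/2}.
\end{align*}
Then $\partial_c^2R_\xi=-\xi^{5/2}I_\xi^1$. The remaining part of the network has a density in $\ell$, with $j$th coordinate
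\[
-\frac k{\eps L}\operatorname{Re}\int_1^k\xi^{-1/2}I_\xi^1\,e^{-i\xi\lambda_j}d\xi.
\]
For $h\in L^2[1,k]$, extended by $h(-\xi)=\overline{h(\xi)}$, Bessel's inequality on $[-\pi k,\pi k]$ gives
\[
\sum_j\Big(\operatorname{Re}\int_1^kh\,e^{-i\xi\lambda_j}d\xi\Big)^2\le\pi k\int_1^k|h|^2d\xi.
\]
We conclude that
\begin{equation}\label{eq:upper}
\mathcal C_k/M_k\le(1+o(1))\int_{|c|\le c_*}\omega J_k^1\,d\ell+o(1).
\end{equation}

\paragraph{Evaluation.} Plancherel's theorem in $c$ and polar coordinates give
\[
\int|I_\xi^\eta|^2d\ell=C\int_{\R^2}\|y/\xi\|^5\,\eta(\|y/\xi\|)^2\,|\widehat{F_\xi}(y)|^2dy\le C'\sup_\tau\frac{|\tau|^5\eta(\tau)^2}{1+\tau^6},
\]
because $\|F_\xi\|_{L^2}=O(1)$ and $\|F_\xi\|_{H^3}=O(\xi^3)$. Choose $\eta\in C_c^\infty(\R\setminus\{0\})$ with $0\le\eta\le1$ and $\eta=1$ on $\delta\le|\tau|\le1/\delta$. Then, uniformly in $k$,
\[
J_k^1\le J_k^\eta+J_k^{1-\eta},\qquad\|J_k^\eta\|_{L^2}\le C,\qquad\|J_k^{1-\eta}\|_{L^2}\le C\sqrt\delta.
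\]

Fix a generic $\ell$. The integral $I_\xi^\eta$ has a smooth, compactly supported amplitude in $(x,\tau)\in\R^3$. Its phase is stationary when $x\in\ell$ and $\nabla g(x)=\tau\theta$. There, the Hessian determinant has modulus $\kappa\|\nabla g\|>0$, so there are finitely many such points in the support. The stationary phase formula \citep[Theorem 7.7.5]{hormander} gives
\[
I_\xi^\eta(\ell)=\frac1{\sqrt{2\pi}}\sum_{T(x)=\ell}\eta(\|\nabla g\|)\,\chi\,\frac{\|\nabla g\|^{5/2}}{\sqrt\kappa}\,e^{i\xi g(x)\pm i\pi/4}+O_\ell(1/\xi).
\]
The levels $g(x)$ are distinct, so the cross terms in $|I_\xi^\eta|^2$ have bounded integrals against $d\xi/\xi$. Hence $J_k^\eta(\ell)$ converges to a limit which is at most
\[
\rho_\chi(\ell)=\Big(\sum_{T(x)=\ell}\chi^2\|\nabla g\|^5/\kappa\Big)^{1/2}.
\]
The $L^2$ bound upgrades this to convergence in $L^1(|c|\le c_*)$. Letting $k\to\infty$ and then $\delta\to0$ in \eqref{eq:upper} gives $\limsup\mathcal C_k/M_k\le\int\omega\rho_\chi\,d\ell$. Finally, let $\chi$ decrease to the indicator of $X$. By the area formula, $\int(\rho_\chi^2-\rho^2)\,d\ell\to0$. Therefore
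\begin{equation}\label{eq:limsup}
\limsup_k\ \mathcal C_k/M_k\le\int\omega\rho\,d\ell.
\end{equation}

\subsection{LOWER BOUND AND LIMIT LAW}\label{app:lower}
Take feasible networks of cost $\mathcal C_k+o(M_k)$, and let $\bar\mu_k$ be the image of $|\mu_k|/M_k$ on the space of lines. These measures have bounded mass by \eqref{eq:limsup}. Let $\bar\mu$ be any subsequential vague limit. We first show that $\bar\mu\ge\rho\,d\ell$.

Fix a generic $\ell_0$ and finitely many of its tangency points in $X$. On a neighbourhood $U$ of $\ell_0$, these extend to local inverses $x_i:U\to O$ of $T$, with the sets $g(x_i(U))$ disjoint. Let
\[
\rho_0(\ell)^2=\sum_i\frac{\|\nabla g(x_i(\ell))\|^5}{\kappa(x_i(\ell))}.
\]
Given a nonnegative $\zeta\in C_c^\infty(U)$, we apply Lemma~\ref{lem:dual} with
\[
\chi(x_i(\ell))=\frac{\zeta(\ell)\,\|\nabla g(x_i(\ell))\|^5}{\rho_0(\ell)},
\]
and $\chi=0$ elsewhere. Since $T$ has Jacobian $\kappa$, this choice satisfies
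\begin{equation}\label{eq:chi}
\int\chi\,dx=\int\zeta\rho_0\,d\ell,\qquad\sum_i\frac{\chi^2}{\kappa\|\nabla g\|^5}\big(x_i(\ell)\big)=\zeta(\ell)^2.
\end{equation}
We claim that, uniformly in $u$,
\begin{equation}\label{eq:E}
E_k(u)\le\sqrt{2\log k}\,\big(\zeta(H_u)+o(1)\big).
\end{equation}

The functions $E_k$ vanish outside a fixed compact set. It thus suffices to bound the sum defining $E_k$ along sequences $u_k\to u$ and $|s_k|\le1/k$. Let $\ell=H_u$. Its only possible tangency points in $\operatorname{supp}\chi$ are the $x_i(\ell)$, and there are none if $\ell\notin U$. Surround these points by discs of small radius $\delta$. Let $h$ be the restriction of $g$ to $H_{u_k}$, parameterized by arc length.

On $\operatorname{supp}\chi_{s_k}$ outside the discs, $|h'|$ is bounded below for large $k$. As $h''$ is bounded, each value of $h$ is taken there a bounded number of times. This part of $\nu_{u_k,s_k}$ has bounded density, and contributes $O_\delta(1)$ to $E_k$.

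In the $i$th disc, for large $k$, we have $|h''|\ge b_i$ and the weight is at most $a_i$, where
\[
b_i\to\kappa\|\nabla g\|,\qquad a_i\to\chi\|\nabla g\|^{-2}\qquad\text{at }x_i(\ell),\text{ as }\delta\to0.
\]
Let $t_*$ be the minimum of $h$ on the chord if $h$ is convex there, and its maximum otherwise. Then $h'^2\ge2b_i|h-t_*|$, and each value is taken at most twice. This part of $\nu_{u_k,s_k}$ lies on one side of $t_*$, with density at most $a_i\sqrt{2/(b_i|t-t_*|)}$. The two bins nearest to $t_*$ on that side have mass $O(k^{-1/2})$. Applying Cauchy--Schwarz on the other bins, the contribution to $E_k^2$ is at most
\[
O(1)+\int_{1/k}^1\frac{2a_i^2}{b_it}\,dt=\frac{2a_i^2}{b_i}\log k+O(1).
\]
For large $k$, different discs charge different bins, so these contributions add. Letting $k\to\infty$ and then $\delta\to0$, the second identity in \eqref{eq:chi} gives \eqref{eq:E}.

Lemma~\ref{lem:dual}, together with \eqref{eq:chi} and \eqref{eq:E}, yields $\int\zeta\,d\bar\mu\ge\int\zeta\rho_0\,d\ell$. So $\bar\mu\ge\rho_0\,d\ell$ on $U$. By Lebesgue differentiation, at almost every $\ell_0$ the absolutely continuous part of $\bar\mu$ has density at least $\rho_0(\ell_0)$, for every finite choice of tangency points. Hence $\bar\mu\ge\rho\,d\ell$.

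Along the chosen subsequence, \eqref{eq:limsup} now gives
\[
\int\omega\rho\,d\ell\le\int\omega\,d\bar\mu\le\liminf\int\omega\,d\bar\mu_k\le\liminf\frac{\mathcal C_k}{M_k}\le\limsup\frac{\mathcal C_k}{M_k}\le\int\omega\rho\,d\ell.
\]
Equality holds throughout. Thus $\bar\mu=\rho\,d\ell$, and since $\omega\ge1$, no mass escapes to infinity. Every subsequence has a further subsequence to which this argument applies, which proves both statements of the theorem. \qed

\end{document}
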